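# Parameter Priors for Bayesian Networks without Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the priors for which the Heckerman–Geiger formula for the marginal likelihood of a Bayesian network is valid, without assuming that the prior has a density. For Gaussian networks the classification covers every probability measure: the variables split into independent blocks, and on a block of three or more variables the precision matrix is either known or Wishart. For discrete networks it covers every prior that is not confined to an algebraic hypersurface: all proper margins are Dirichlet, and only the highest-order interaction is free. Under the same condition, three variable orderings force the normal-Wishart prior and two never do. Along the way, we prove the Matsumoto–Yor characterization for random matrices with no density assumption.

## 1 Introduction

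Bayesian methods for learning a network score each candidate structure by its marginal likelihood, and so require a parameter prior for every structure. Heckerman and Geiger (1995) obtain all of these priors from one prior on the joint distribution.

Let $X_1,\dots,X_n$ be the variables, let $[n]=\{1,\dots,n\}$, and let $\theta$ be the parameter of their joint distribution. For disjoint $A,B\subseteq[n]$, write $\theta_A$ for the parameter of the distribution of $X_A$, and $\theta_{B|A}$ for that of $X_B$ given $X_A$. A *prior* is any probability measure $\pi$ for $\theta$.

Given a structure $S$ with parent sets $Pa_i$, the construction assigns to node $i$ the law of $\theta_{i|Pa_i}$ under $\pi$ and treats the nodes as independent. The marginal likelihood of a complete sample $D$ is then

$$p(D|S)=\prod_{i=1}^n \mathbb E\prod_{x\in D}p(x_i\,|\,x_{Pa_i},\theta_{i|Pa_i}).\tag{1}$$

Put $p(D^A)=\mathbb E\prod_{x\in D}p(x_A|\theta_A)$. Theorem 5 of Heckerman and Geiger states that

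$$p(D|S)=\prod_{i=1}^n\frac{p(D^{Pa_i\cup\{i\}})}{p(D^{Pa_i})}\tag{2}$$

when $\pi$ has a density and satisfies global parameter independence in every complete structure. They propose to find all such priors by solving a functional equation for the density.

Much of that program has been carried out for priors with densities. Geiger and Heckerman (1998, 2002) solve the Gaussian case, and obtain the normal-Wishart distribution when $n\ge3$. Massam and Wesołowski (2006) characterize the Wishart distribution with only three pairs of block partitions, by connecting the problem to the Matsumoto–Yor property. In the discrete case, Geiger and Heckerman (1997) obtain the Dirichlet distribution from global and local independence, and Rusakov and Geiger (2001) derive the form of the density under global independence alone.

Less is known without densities. Moment methods handle the discrete case when local independence is also assumed (Bobecka and Wesołowski, 2009; Massam and Wesołowski, 2016). Transform methods handle the scalar Matsumoto–Yor property and its relatives (Letac and Wesołowski, 2000; Kołodziejek et al., 2025). For the matrix property, Letac and Wesołowski require positive, twice differentiable densities, and Kołodziejek (2017) requires positive continuous ones. The recent extension by Letac et al. (2026) again assumes smooth positive densities.

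In this paper, we show that Equation 2 is equivalent to global parameter independence (Theorem 1), and then solve the independence problem for measures. We list all Gaussian solutions (Theorem 4). We remove the density assumption from the matrix Matsumoto–Yor characterization (Theorem 5), and use this to find how many orderings are needed (Theorems 6 and 7). Finally, we list all nondegenerate discrete solutions (Theorem 9). The main device in Theorems 5 and 9 is to compute one posterior covariance in two ways.

## 2 Two Families of Likelihoods

In the discrete case, each variable takes finitely many values, at least two, and $\theta=(\theta_x)$ is a table of positive probabilities. We often use $\log\theta$, taken modulo constants, as a linear coordinate. In this coordinate, the Dirichlet distribution $\mathrm{Dir}(\alpha)$ has density proportional to $\theta^\alpha=\prod_x\theta_x^{\alpha_x}$.

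In the Gaussian case, $\theta=(\mu,W)$, where $W=(w_{ij})$ is the precision matrix. Put $\Sigma=W^{-1}=(\sigma_{ij})$ and $h=W\mu$. A prime denotes transposition. For a partition $(A,B)$ of $[n]$, we identify $\theta_{B|A}$ with $(W_{BB},W_{AB},h_B)$, and $\theta_A$ with

$$W^A=W_{AA}-W_{AB}W_{BB}^{-1}W_{BA},\qquad h^A=h_A-W_{AB}W_{BB}^{-1}h_B.$$

The Wishart distribution $\mathrm{Wi}(q,T)$ on $d\times d$ positive definite matrices has density proportional to $|W|^qe^{-\operatorname{tr}TW}$. This function is integrable exactly when $q>-1$ and $T$ is positive definite. The Laplace transform at $t$ is proportional to $|T+t|^{-p}$, where $p=q+(d+1)/2$. By Gindikin's theorem, a transform of this form belongs to a law on positive definite matrices only if $q>-1$ (Faraut and Korányi, 1994, Chapter VII).

We write $N(m,C)$ for the normal distribution with covariance $C$, and allow $C=0$.

## 3 Assumptions on the Prior

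Likelihood equivalence and modularity are built into Equation 1. The remaining assumption is the following.

**Assumption 1 (Global Parameter Independence)** *For every complete structure, the parameters $\theta_{i|Pa_i}$, $i=1,\dots,n$, are mutually independent under $\pi$.*

This assumption is inherited by every margin $\theta_A$. It implies that $\theta_A$ and $\theta_{B|A}$ are independent for all disjoint $A$ and $B$.

We call a partition $(A,B)$ of $[n]$ into nonempty sets *reversible* if $\theta_A$ is independent of $\theta_{B|A}$ and $\theta_B$ is independent of $\theta_{A|B}$. This is a two-block form of the strong hyper Markov property of Dawid and Lauritzen (1993).

Some of our results, but not the Gaussian classification, use a second assumption.

**Assumption 2 (Nondegeneracy)** *A polynomial in the parameters that vanishes $\pi$-almost surely vanishes on the whole parameter space.*

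Every prior with a nonzero absolutely continuous part satisfies Assumption 2. So do many singular and purely atomic priors.

We use two elementary facts repeatedly. Suppose $\xi$ and $\eta$ are independent. They remain independent given $(f(\xi),g(\eta))$, and the conditional law of $\xi$ depends only on $f(\xi)$. They also remain independent when their joint law is reweighted by a product $f(\xi)g(\eta)$. All statements about conditional laws are meant for almost every value of the condition.

## 4 The Marginal Likelihood Formula and Its Converse

**Theorem 1** *For any prior, Equation 2 holds for all structures and all complete samples (almost all, in the Gaussian case) if and only if Assumption 1 holds.*

**Proof:** If $\theta_P$ and $\theta_{i|P}$ are independent, then

$$p(D^{P\cup\{i\}})=p(D^P)\;\mathbb E\prod_{x\in D}p(x_i|x_P,\theta_{i|P}).\tag{3}$$

Substitution in Equation 1 gives Equation 2.

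Conversely, apply Equation 2 to the structure whose only arcs lead from $P$ to $i$. The other factors cancel, leaving Equation 3. Its right side is the marginal likelihood under the product of the laws of $\theta_P$ and $\theta_{i|P}$.

A prior is determined by the laws it gives to finite samples, because the parameter is recovered from the limits of empirical frequencies or moments. Hence $\theta_P$ and $\theta_{i|P}$ are independent. If $P$ is the set of predecessors of $i$ in an ordering, then $\theta_P$ determines all earlier local parameters. Mutual independence follows by induction. $\square$

## 5 Consistency of the Candidate Priors

In this section, we describe priors that satisfy Assumption 1.

Let $\nu$ be a locally finite measure on an open convex set. We say that $\nu$ is *flat* along a subspace $L$ if its distributional derivative $\partial_\Delta\nu$ vanishes for all $\Delta\in L$. Equivalently, $\nu$ is the restriction to that set of the product of Lebesgue measure on $L$ and some measure on the quotient by $L$. A measure that is flat along several subspaces is flat along their sum.

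**Lemma 1** *Let $(A,B)$ be a partition of $[n]$.*

*(i) For real $q$ and symmetric $T$, the measure $|W|^{-q}e^{\operatorname{tr}TW}\pi(dW)$ is flat along the block $W_{AA}$ if and only if $W^A$ is $\mathrm{Wi}(q,T_{AA})$ and is independent of $(W_{AB},W_{BB})$.*

*(ii) For a positive table $\alpha$ with margin $\alpha_A$, the measure $\theta^{-\alpha}\pi$ is flat along the functions of $x_A$ if and only if $\theta_A$ is $\mathrm{Dir}(\alpha_A)$ and is independent of $\theta_{B|A}$.*

**Proof:** Fix $(W_{AB},W_{BB})$. Then $W^A$ is a translate of $W_{AA}$ and ranges over all positive definite matrices. Because $|W|=|W^A||W_{BB}|$, the function $|W|^qe^{-\operatorname{tr}TW}$ is proportional to $|W^A|^qe^{-\operatorname{tr}T_{AA}W^A}$. Flatness therefore says that the conditional law of $W^A$ is $\mathrm{Wi}(q,T_{AA})$, whatever the fixed values.

For (ii), fix $\theta_{B|A}$. The remaining freedom is to add a function of $x_A$ to $\log\theta$, which translates $\log\theta_A$. Also, $\theta^\alpha$ is proportional to $\theta_A^{\alpha_A}$. The same argument applies. $\square$

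Let $F$ be a set of off-diagonal positions. We say that $W$ is *Wishart outside $F$* if its law on positive definite matrices is

$$|W|^qe^{-\operatorname{tr}TW}\,H(dw_F)\prod_{i\le j,\ ij\notin F}dw_{ij}$$

for some real $q$, symmetric $T$, and measure $H$.

We call a Gaussian prior *elementary* if $n=1$, or if $\mu$ given $W$ is $N(\mu_0,\kappa W^{-1})$ for constants $\mu_0$ and $\kappa\ge0$ and one of the following holds:

- (a) $W$ is constant.
- (b) $W$ is Wishart.
- (c) $n=2$, and $W$ is Wishart outside $\{12\}$.
- (d) $n=2$, the variances $\sigma_{11}$ and $\sigma_{22}$ are constant, and the correlation has any law.

Case (b) with $\kappa>0$ is the normal-Wishart prior. A *product of elementary priors* is obtained by splitting $[n]$ into blocks, making $W$ block diagonal, and giving the blocks independent elementary priors.

In the discrete case, let $\mathcal G$ be the span of the functions of $x$ that omit at least one coordinate. The *top interaction* is the class of $\log\theta$ modulo $\mathcal G$. A prior is *Dirichlet outside the top interaction* if $\theta^{-\alpha}\pi$ is flat along $\mathcal G$ for some positive table $\alpha$. Such a prior agrees with $\mathrm{Dir}(\alpha)$ conditionally on the top interaction, whose own law is arbitrary.

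The freedom to reweight an association parameter appears in Heckerman and Geiger (1995) and Rusakov and Geiger (2001). Byrne and Dawid (2014) use both reweighting and conditioning to construct strong hyper Markov laws.

**Theorem 2** *Products of elementary priors, and priors that are Dirichlet outside the top interaction, satisfy Assumption 1.*

**Proof:** Fix an ordering. In the discrete case, apply Lemma 1 to remove the variables one at a time, starting with the last.

In the Gaussian case, let $b_i=(b_{ji})_j$ and $v_i$ be the regression coefficients and residual variance of node $i$. The same argument shows that the pairs $(b_i,v_i)$ are independent in cases (b) and (c). In cases (a) and (d), at most one pair is random. Given $W$, the intercepts $\mu_i-\sum_jb_{ji}\mu_j$ are independent with laws $N(\mu_{0i}-\sum_jb_{ji}\mu_{0j},\kappa v_i)$, and the $i$th law depends only on $(b_i,v_i)$. This proves the claim for elementary priors. In a product, each local parameter involves only its own block. $\square$

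## 6 Necessity for Gaussian Networks

We need three known facts. The first is Theorem 4.1 of Letac and Wesołowski (2000), after a change of variables.

**Theorem 3 (Letac and Wesołowski, 2000)** *Let $U,V$ be positive random variables with $UV>1$. Suppose that $Y=U-1/V$ is independent of $V$, and that $Z=V-1/U$ is independent of $U$. Then either $U$ and $V$ are constant, or $(U,V)$ has density proportional to $(uv-1)^qe^{-c_1u-c_2v}$, where $q>-1$ and $c_1,c_2>0$.*

The published statement takes $Y$ and $V$ to be nonconstant. If either is constant, then $Z$ is a strictly monotone function of $U$, so independence gives the first alternative.

The second fact is the Darmois–Skitovich theorem (Kagan et al., 1973, Chapter 3). If two linear combinations of two independent variables are independent, and all four coefficients are nonzero, then both variables are normal, possibly with variance zero.

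The third concerns Pexider's equation. If measurable functions satisfy $f(x)+g(z)=k(x+z)$ for almost all $x,z>0$, then $g$ is affine almost everywhere. Indeed, for each $\delta>0$ we have $g(z+\delta)-g(z)=f(x+\delta)-f(x)$ almost everywhere. This difference is therefore a constant, which is measurable and additive in $\delta$, and hence linear.

**Lemma 2** *Let $M=\begin{pmatrix}a&w\\w&b\end{pmatrix}$ be a random positive definite matrix with $\Pr(w\ne0)>0$, and let $\xi,\eta$ be random variables. Put*

$$y=a-w^2/b,\qquad z=b-w^2/a,\qquad \beta=M^{-1}(\xi,\eta)'.$$

*Suppose that $(y,\beta_1)$ is independent of $(b,w,\eta)$, and that $(z,\beta_2)$ is independent of $(a,w,\xi)$. Then:*

*(i) Either $y$ and $z$ are constant, or $M$ is Wishart outside $\{12\}$.*

*(ii) Given $M$, the vector $\beta$ is $N(\gamma,\kappa M^{-1})$ for constants $\gamma$ and $\kappa\ge0$.*

**Proof:** (i) Condition on $w$. This does not change the law of $y$ or of $z$. For $w\neq0$, apply Theorem 3 to $a/|w|$ and $b/|w|$. Either $y$ and $z$ are constant, or $(a,b)$ has density proportional to

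$$(ab-w^2)^qe^{-c_1a-c_2b}.$$

In the second case, $y$ and $z$ have the gamma laws $\mathrm{Wi}(q,c_1)$ and $\mathrm{Wi}(q,c_2)$. Thus neither the alternative nor the constants depend on $w$. Given $w=0$, the variables $a=y$ and $b=z$ are independent, so the same formula holds.

(ii) Given $M$, the variable $\beta_1$ is independent of $\eta$, and $\beta_2$ is independent of $\xi$. The conditional laws of $\beta_1,\beta_2,\xi,\eta$ depend only on $y$, $z$, $(a,w)$, $(b,w)$, respectively. We have

$$\beta_1=(\xi-w\beta_2)/a,\qquad \eta=w\xi/a+z\beta_2.\tag{4}$$

For $w\ne0$, the Darmois–Skitovich theorem shows that $\beta$ is conditionally normal. If $C$ is its covariance, then $MC$ is diagonal, and symmetry of $C$ gives $C=\kappa(M)M^{-1}$.

Each of $y$ and $z$ is independent of $w$. It follows that $\beta_1$ given $y$ is $N(f(y),\kappa_1(y)/y)$ and $\beta_2$ given $z$ is $N(g(z),\kappa_2(z)/z)$ for some measurable functions, with $\kappa_1(y)=\kappa_2(z)$ when $w\ne0$. We show that all four functions are constant. This is clear in the first case of (i).

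In the second case, fix a typical $w\ne0$. Then $(y,z)$ has a positive density on $(0,\infty)^2$, so $\kappa_1$ and $\kappa_2$ are one constant. Put $x=w^2/a$. The pair $(x,z)$ also has a positive density, and $b=x+z$. Conditional expectation of the second identity in Equation 4 gives Pexider's equation for $zg(z)$. Hence $g(z)=\gamma_2+\delta_2/z$, and likewise $f(y)=\gamma_1+\delta_1/y$. Therefore

$$\mathbb E(\xi|M)=a\gamma_1+w\gamma_2+\frac{a(b\delta_1+w\delta_2)}{ab-w^2}.$$

This does not depend on $b$, so $w\delta_1+a\delta_2=0$ for almost every $a$. Thus $\delta_1=\delta_2=0$.

Finally, when $w=0$, the variables $\beta_1$ and $\beta_2=\eta/b$ are conditionally independent with the laws just found. $\square$

We call the two cases in (i) *rigid* and *diffuse*. In the rigid case,

$$a(a-y)=w^2y/z,\qquad a\ge y,\tag{5}$$

so $a$ and $w^2$ determine each other. In the diffuse case, $a$ has a density given $w$.

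**Theorem 4** *A Gaussian prior satisfies Assumption 1, or equivalently Equation 2, if and only if it is a product of elementary priors.*

**Proof:** Sufficiency is Theorem 2. For necessity, join $i$ and $j$ by an edge when $\Pr(w_{ij}\ne0)>0$. The matrix $W$ is block diagonal over the components of this graph. An ordering that lists the components consecutively shows that their parameters are independent. We may therefore assume that the graph is connected and $n\ge2$.

For an edge $ij$, consider the orderings with $i$ and $j$ last. They show that Lemma 2 applies to the submatrix $M$ of $W$ on $\{i,j\}$, with $(\xi,\eta)$ equal to $(h_i,h_j)$ or to $(w_{ik},w_{jk})$ for any third node $k$. Thus every edge is rigid or diffuse. For $n=2$, the first choice gives $\beta=\mu$, and the prior is of type (c) or (d). Assume from now on that $n\ge3$.

*Step 1: one diffuse edge makes every pair a diffuse edge.* Let $ij$ be diffuse, and apply Lemma 2 with $(\xi,\eta)=(w_{ik},w_{jk})$. In the margin that omits $j$, the precision entries in positions $ii$ and $ik$ are $y$ and $y\beta_1$.

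Suppose $\kappa=0$. If $\gamma_1\ne0$, then $ik$ is an edge of this margin, and its diagonal entry is nonconstant and proportional to its off-diagonal entry. This is impossible for a diffuse edge, and by Equation 5 it is impossible for a rigid one. Hence $\gamma_1=0$, and likewise $\gamma_2=0$. Thus $k$ is adjacent to neither $i$ nor $j$.

Suppose $\kappa>0$. Then $(w_{ii},w_{ik})$ has a density, so $ik$ is a diffuse edge. The same holds for $jk$. The pair $(y,y\beta_1)$ also has a density, so $ik$ remains a diffuse edge in the margin that omits $j$.

By connectedness, every pair is a diffuse edge and $\kappa>0$ for every triple. Removing one node at a time, we find that the same is true in every margin.

*Step 2: in this case $W$ is Wishart.* Let $a$ and $w$ now denote the $ii$ and $ik$ entries of $W^{\{i,k\}}$. Step 1, applied to a margin on three nodes, shows that $a$ is gamma and that $w$ given $a$ is $N(\gamma_1a,\kappa a)$. Their joint density therefore has the form

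$$\psi(a)\exp\{\gamma_1w/\kappa-w^2/(2\kappa a)\}.$$

Because the two-node margin is diffuse, their law is also proportional to

$$a^q\exp\{-c_1a-c_2w^2/a\}\,da\,H(dw).$$

Comparison gives $c_2=1/(2\kappa)$ and $H(dw)\propto e^{\gamma_1w/\kappa}dw$. Thus every two-node margin is Wishart. Comparing one-node margins by Lemma 1, we obtain a single $q$ and a symmetric $T$ such that $W^A$ is $\mathrm{Wi}(q,T_{AA})$ whenever $|A|\le2$.

Suppose this holds for all sets of size $m-1\ge2$, and let $|C|=m$. By Lemma 1, the law of $W^C$ multiplied by $|W^C|^{-q}e^{\operatorname{tr}T_{CC}W^C}$ is flat along every principal block of size $m-1$. These blocks span all symmetric matrices, so $W^C$ is $\mathrm{Wi}(q,T_{CC})$. Induction completes the step.

*Step 3: if all edges are rigid, then $W$ is constant.* Take edges $ij$ and $ik$, and apply Lemma 2 to $ij$ with $(\xi,\eta)=(w_{ik},w_{jk})$. By Equation 5 for $ik$, the variable $w_{ik}$ takes at most two values given $M$. Hence $\kappa=0$, and $y,z,\beta$ are constant.

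Consider a trivariate normal distribution whose precision is the submatrix of $W$ on $\{i,j,k\}$. The simple regressions of $X_i$ on $X_k$ and of $X_j$ on $X_k$ have slopes $-\beta_1,-\beta_2$ and residual variances $1/y,1/z$, all constant. Exchanging $j$ and $k$ gives the same conclusion for the regressions of $X_i$ on $X_j$ and of $X_k$ on $X_j$.

The product of the two slopes between $X_j$ and $X_k$ is their squared correlation. The residual variances then determine the variances of $X_j$ and $X_k$, and the regressions determine the rest of the covariance matrix. Thus the submatrix is constant. Every node and every edge belongs to such a triple, so $W$ is constant.

*Step 4: the mean.* Condition on $W$. In both cases, $w_{ij}\neq0$ on every edge. For each $i$, the variable $h_i$ is independent of $\mu_{[n]\setminus i}$, and hence of $h_j-w_{ij}h_i/w_{ii}$. Applying the Darmois–Skitovich theorem along an edge, as in Lemma 2, we find that every $h_i$ is normal.

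Thus $\mu$ has a covariance matrix $C$, and $WC$ is diagonal. By symmetry of $C$, this diagonal matrix commutes with $W$. By connectedness it is scalar, so $C=\kappa(W)W^{-1}$.

Let $\phi$ be the characteristic function of $\mu$, and let $\phi_0$ be that of the normal law with the same mean and covariance. If $t_i=0$, then

$$\phi(t+sW_{\cdot i})=\phi(t)\,\mathbb Ee^{\sqrt{-1}\,sh_i},$$

and $\phi_0$ satisfies the same identity with the same last factor. Hence $\phi/\phi_0$ is invariant under translation along each column of $W$, and $\phi=\phi_0$.

If $W$ is constant, we are done. If $W$ is Wishart, an ordering that starts with $i$ shows that the law of $\mu_i$ given $W$ depends only on $\sigma_{ii}$. By Lemma 2 for a two-node margin, this law is $N(\mu_{0i},\kappa\sigma_{ii})$ with constant $\mu_{0i}$ and $\kappa$. Thus neither the conditional mean of $\mu$ nor $\kappa(W)$ depends on $W$. $\square$

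## 7 Necessity from a Single Reversal

Theorem 4 uses all orderings. We now ask what one reversible partition implies. Following Massam and Wesołowski (2006), we condition on $W_{AB}$, which leads to the matrix form of Theorem 3. Our proof starts from Laplace transforms, as does the scalar proof of Letac and Wesołowski.

**Theorem 5** *Let $U$ and $V$ be random $d\times d$ positive definite matrices, $d\ge2$, such that $Y=U-V^{-1}$ is positive definite. Suppose that $Y$ is independent of $V$, that $Z=V-U^{-1}$ is independent of $U$, and that $Y$ is not confined to an affine hyperplane of the symmetric matrices. Then $(U,V)$ has density proportional to*

$$|UV-I|^q\exp\{-\operatorname{tr}T_1U-\operatorname{tr}T_2V\}\tag{6}$$

*for some $q>-1$ and positive definite $T_1,T_2$. In particular, $Y$ is $\mathrm{Wi}(q,T_1)$ and $Z$ is $\mathrm{Wi}(q,T_2)$.*

With $X=V^{-1}$, the independence hypotheses take their usual form: $X$ is independent of $Y$, and $(X+Y)^{-1}$ is independent of $X^{-1}-(X+Y)^{-1}$. The hyperplane condition cannot be omitted, because diagonal matrices built from independent scalar solutions satisfy the other hypotheses.

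**Proof:** *Step 1: a symmetry of covariances.* For positive definite $s$ and $t$, reweight the joint law by $e^{-\operatorname{tr}sU-\operatorname{tr}tV}$. Both independences persist. The law of $Y$ now depends only on $s$, and that of $Z$ only on $t$. Because $0<Y<U$ and $0<Z<V$, all moments of the four matrices exist and are analytic in $(s,t)$.

Denote their means by $u,v,y(s),z(t)$. From $YV=UV-I=UZ$ we obtain

$$yv=uz=\mathbb E(UV)-I.\tag{7}$$

For square matrices $P,Q$, put $C_Y(P,Q)=\operatorname{Cov}(\operatorname{tr}PY,\operatorname{tr}QY)$, and define $C_Z$ likewise. The derivatives of $y(s)$ and $z(t)$ are $-C_Y$ and $-C_Z$.

For a square matrix $G$, put $\xi_G=\operatorname{tr}G(Uz-yV)$. Move $s$ and $t$ with velocities equal to the symmetric parts of $-zG$ and $Gy$. The derivative of the mean of a fixed random variable is then its covariance with $\xi_G$. Differentiating $\operatorname{tr}H(uz-yv)=0$ in this direction gives

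$$\operatorname{Cov}(\xi_G,\xi_H)=C_Y(vH,zG)+C_Z(Hu,Gy).\tag{8}$$

Hence the right side is symmetric in $G$ and $H$.

*Step 2: choice of a point.* The form $C_Y$ is nonsingular on symmetric matrices, so $s\mapsto y(s)$ is an open map. There is therefore a nonempty open set of $(s,t)$ on which $yz$ has distinct eigenvalues.

At some point of this set, $u$ is not a multiple of $y$. Otherwise $u=\rho y$ and, by Equation 7, $v=\rho z$ for a smooth scalar function $\rho$. For symmetric $P,Q$ we would have

$$\operatorname{Cov}(\operatorname{tr}PU,\operatorname{tr}QV)=-\operatorname{tr}(Py)\,\partial_t\rho[Q]=-\operatorname{tr}(Qz)\,\partial_s\rho[P].$$

This covariance would thus equal $c\operatorname{tr}(Py)\operatorname{tr}(Qz)$ for a scalar $c$, giving $\mathbb E(UV)=(\rho^2+c)yz$. Equation 7 would then make $yz$ a multiple of $I$, a contradiction.

Near such a point, let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $zy$. Choose continuously varying eigenvectors $a_i$ with $a_i'ya_j=\delta_{ij}$. The vectors $b_i=ya_i/\sqrt{\zeta_i}$ are eigenvectors of $yz$ with $b_i'zb_j=\delta_{ij}$. Write $Y_{ij}=a_i'Ya_j$ and $Z_{ij}=b_i'Zb_j$.

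The hypotheses are invariant under $(U,V)\mapsto(gUg',g'^{-1}Vg^{-1})$. At any given $(s,t)$, take $g$ with rows $a_i'$. Then $y$ becomes $I$ and $z$ becomes $\operatorname{diag}(\zeta_i)$. Since $v=uz$ is symmetric, $u$ becomes diagonal, with entries $u_i$ that are not all equal. After relabeling, $u_1\ne u_2$ throughout a product $O_1\times O_2$ of small balls.

In these coordinates, take $G$ and $H$ to be the matrix units $E_{ij}$ and $E_{kl}$. The symmetry in Equation 8 becomes

$$(u_k-u_i)\zeta_i\zeta_k\operatorname{Cov}(Y_{ij},Y_{kl})+(u_l-u_j)\sqrt{\zeta_i\zeta_j\zeta_k\zeta_l}\,\operatorname{Cov}(Z_{ij},Z_{kl})=0.$$

The choices $(i,j,k,l)=(1,j,2,j)$ and $(j,1,j,2)$ give

$$\operatorname{Cov}(Y_{1j},Y_{2j})=0,\qquad\operatorname{Cov}(Z_{1j},Z_{2j})=0\qquad(j=1,\dots,d).\tag{9}$$

The choices $(1,2,2,1)$ and $(1,1,2,2)$ give

$$\operatorname{Var}Y_{12}=\operatorname{Var}Z_{12},\qquad \operatorname{Cov}(Y_{11},Y_{22})=-\operatorname{Cov}(Z_{11},Z_{22}).\tag{10}$$

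*Step 3: the covariances are isotropic.* Fix $t\in O_2$ and vary $s\in O_1$. The law of $Z$ stays fixed, while $(b_i)$ covers an open set of $z$-orthonormal bases. The second identity in Equation 9 is polynomial in the basis and is unaffected by sign changes. By analytic continuation on the orthogonal group, it holds for all $z$-orthonormal bases. Permuting the basis, we obtain

$$\operatorname{Cov}(Z_{ij},Z_{kj})=0\qquad\text{for all } j \text{ and all } i\ne k.$$

Under an infinitesimal rotation of the basis, the derivative of $Z_{11}$ is a combination of the $Z_{k1}$ with $k\ne1$. The derivative of $Z_{12}$ is a combination of the $Z_{k2}$ with $k\neq1$ and the $Z_{1k}$ with $k\ne2$. Each variable is thus uncorrelated with its derivative, so its variance is the same in every basis.

Write $\operatorname{Var}Z_{12}=\lambda/2$ and $\operatorname{Var}Z_{11}=\lambda+\varphi$. A rotation through $45^\circ$ turns $Z_{12}$ into $\pm(Z_{11}-Z_{22})/2$, which shows that $\operatorname{Cov}(Z_{11},Z_{22})=\varphi$. Every symmetric $P$ is a combination of the $b_ib_i'$ for some $z$-orthonormal basis. Therefore

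$$C_Z(P,P)=\lambda\operatorname{tr}(PzPz)+\varphi\,(\operatorname{tr}Pz)^2.\tag{11}$$

By Equation 10, $\lambda>0$. Hence the null space of $C_Z$ is contained in the line spanned by $z^{-1}$. If $Z$ were confined to a hyperplane, then $z(t)$ would lie on a fixed line for all $t\in O_2$. Its derivative would have rank at most one, whereas $C_Z$ has rank at least $d(d+1)/2-1\ge2$.

Thus $t\mapsto z(t)$ is also open, and the same argument gives Equation 11 for $Y$. By Equation 10, the coefficients satisfy $\lambda_Y(s)=\lambda_Z(t)$ and $\varphi_Y(s)=-\varphi_Z(t)$ on $O_1\times O_2$. They are therefore constant.

*Step 4: integration.* Let $L(t)$ be the Laplace transform of $Z$ under the original law, so that $d\log L=-\operatorname{tr}(z\,dt)$. Equation 11 says that $dz=-\lambda z\,(dt)\,z-\varphi z\operatorname{tr}(z\,dt)$, and hence

$$d(L^\varphi z^{-1})=\lambda L^\varphi\,dt.$$

On a ball of dimension at least two, if the derivative of a map is everywhere a scalar multiple of the identity, then that scalar is constant. Since $L$ is not constant, $\varphi=0$ and $z^{-1}=\lambda(t+T_2)$ for a symmetric $T_2$.

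By analyticity, this identity holds for all positive definite $t$. Thus $T_2$ is positive semidefinite and $L(t)\propto|t+T_2|^{-1/\lambda}$. Because $L\le1$, the matrix $T_2$ is positive definite. So $Z$ is $\mathrm{Wi}(q,T_2)$ with $q=1/\lambda-(d+1)/2$. Likewise, $Y$ is $\mathrm{Wi}(q,T_1)$ with the same $q$. Applying Lemma 1 to both diagonal blocks of $\begin{pmatrix}U&I\\I&V\end{pmatrix}$ gives Equation 6. $\square$

We next allow blocks of different sizes and a random off-diagonal block.

**Theorem 6** *Suppose that the law of $W$ satisfies Assumption 2. Let $\mathcal P$ be a nonempty family of partitions of $[n]$ into two nonempty sets, and let $F$ be the set of pairs separated by every member of $\mathcal P$. Then $W$ is Wishart outside $F$ if and only if, for each $(A,B)\in\mathcal P$, the matrix $W^A$ is independent of $(W_{AB},W_{BB})$ and $W^B$ is independent of $(W_{AB},W_{AA})$.*

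**Proof:** If $W$ is Wishart outside $F$, Lemma 1 gives the independences. For the converse, first take one partition, with $|A|\ge|B|=d$, and put $R=W_{AB}$. By Assumption 2, $R$ has rank $d$ with positive probability, and $W^B$ is not confined to a hyperplane.

Condition on a value of $R$ of rank $d$. Let $J$ be the class of $W_{AA}$ modulo the subspace $\{RCR':C\text{ symmetric}\}$. It is also the class of $W^A$. Put

$$U=W_{BB},\qquad V=(R'W_{AA}^{-1}R)^{-1}.$$

In coordinates where $R=(I,0)'$, the class $J$ records the entries outside the upper left $d\times d$ block, and $V$ is the corresponding Schur complement in $W_{AA}$. Hence

$$Y=U-V^{-1}=W^B,\qquad Z=V-U^{-1}=(R'(W^A)^{-1}R)^{-1}.$$

Given $(R,J)$, the matrix $Y$ keeps its unconditional law and is independent of $V$. Also, $Z$ is independent of $U$, whose law depends only on $R$. Theorem 5, or Theorem 3 if $d=1$, gives the conditional density in Equation 6.

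The law of $Y$ determines $q$ and $T_1$. The density of $U$ is proportional to $|U|^q\exp\{-\operatorname{tr}T_1U-\operatorname{tr}T_2U^{-1}\}$, so $T_2$ depends only on $R$. Thus, given $R$, the matrix $Z$ is $\mathrm{Wi}(q,T_2(R))$ and is independent of $J$.

Let $\nu$ be the law of $W^A$ multiplied by $|W^A|^{-q}$. It does not depend on $R$. Lemma 1, in the coordinates above, gives

$$\partial_{RCR'}\nu=-\operatorname{tr}(T_2(R)C)\,\nu.$$

The directions $\Delta$ for which $\partial_\Delta\nu$ is a constant multiple of $\nu$ form a subspace, on which the multiplier is linear. If this subspace were proper, some nonzero symmetric $Q$ would satisfy $R'QR=0$ for almost every $R$ of rank $d$. Then the nonzero polynomial $|R'R|\,(R'QR)_{11}$ would vanish almost surely, contrary to Assumption 2.

Hence $\nu$ has a log-linear density, and $W^A$ and $W^B$ are Wishart with the same $q$. By Lemma 1, the derivative of $|W|^{-q}\pi$ in any block-diagonal direction is a constant multiple of that measure.

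The exponent $q$ is the same for all members of $\mathcal P$, because it is determined by the conditional law of $w_{11}$ given the other entries. The block-diagonal directions for the various partitions span the entries outside $F$. Writing the linear multiplier as $-\operatorname{tr}T\Delta$, we find that $|W|^{-q}e^{\operatorname{tr}TW}\pi$ is flat along those entries. $\square$

**Theorem 7** *Let $n\ge3$, and let a Gaussian prior satisfy Assumption 2. If the local parameters are independent for three orderings of the forms $(1,\dots,2)$, $(2,\dots,3)$, and $(3,\dots,1)$, then the prior is normal-Wishart. No two orderings suffice for this conclusion.*

**Proof:** The partitions that split off $\{1\}$, $\{2\}$, and $\{3\}$ are reversible, and no pair is separated by all three. By Theorem 6, $W$ is Wishart.

For the mean, take $B=\{1\}$ in the preceding proof and condition on $(R,J)$. The pair $(X_1,R'X_A)$ has precision $M=\begin{pmatrix}U&1\\1&V\end{pmatrix}$ and mean $\beta=(\mu_1,R'\mu_A)'$. Reversibility gives the hypotheses of Lemma 2, with $\xi=h_1$. Thus $\beta$ given $W$ is $N(\gamma,\kappa M^{-1})$, where $\gamma$ and $\kappa$ may depend on $(R,J)$.

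The law of $\theta_1$ does not depend on $(R,J)$, so $\gamma_1$ and $\kappa$ are constants. The law of $(w_{11},h_1)$ depends only on $R$, so $\gamma_2=\gamma_2(R)$.

The law of $\mu_A$ given $W$ depends only on $W^A$, while $R$ is independent of $W^A$ and has a positive density. Hence, given $W^A$, the variable $r'\mu_A$ is $N(\gamma_2(r),\kappa r'\Sigma_{AA}r)$ for almost every vector $r$. It follows that $\mu_A$ is conditionally $N(m,\kappa\Sigma_{AA})$, where $m$ is the constant vector with $r'm=\gamma_2(r)$.

Given $W$, the variable $h_1$ is independent of $\mu_A$ and is $N(w_{11}\gamma_1+R'm,\kappa w_{11})$. Together these facts say that $\mu$ given $W$ is $N((\gamma_1,m),\kappa W^{-1})$. Assumption 2 excludes $\kappa=0$.

Finally, given any two orderings, choose $i\ne j$ such that $\{i,j\}$ contains both last nodes. In each ordering, $w_{ij}$ is a function of the last local parameter. Reweighting a normal-Wishart prior by $2+\sin w_{ij}$ therefore preserves independence for both orderings, and the result is not normal-Wishart. $\square$

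## 8 Necessity for Discrete Networks

Here too, one reversible partition determines both margins. The last step of the proof is an urn argument in the tradition of Johnson's sufficientness postulate (Zabell, 1982).

**Theorem 8** *Let $\theta$ be a random positive $r\times c$ probability table, $r,c\ge2$, that satisfies Assumption 2. Let $a$ and $b$ be its row and column margins. Suppose that $a$ is independent of $(\theta_{ij}/a_i)_{i,j}$ and that $b$ is independent of $(\theta_{ij}/b_j)_{i,j}$. Then, for some $\alpha_0>0$, the margin $a$ is $\mathrm{Dir}(\alpha_0\mathbb Ea)$ and $b$ is $\mathrm{Dir}(\alpha_0\mathbb Eb)$.*

**Proof:** *Step 1: the support contains many tables with the same margins.* Let $\rho$ be the vector of the $e=(r-1)(c-1)$ ratios $\theta_{ij}\theta_{11}/(\theta_{i1}\theta_{1j})$, $i,j\ge2$. By Sinkhorn (1967), there is exactly one positive table $\theta(a,b,\rho)$ with given positive margins and ratios. Moreover, alternately rescaling the rows to $a$ and the columns to $b$ converges to it from any positive table with ratios $\rho$. By invariance of domain, this parameterization is a homeomorphism.

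Let $\mathcal S$ be the support of $\pi$ in the open simplex, and let $\mathcal S_a,\mathcal S_b,\mathcal S_\rho$ be its images. By independence, $\mathcal S$ is preserved when rows are rescaled to a margin in $\mathcal S_a$, or columns to a margin in $\mathcal S_b$. Since $\mathcal S$ is relatively closed, it contains $\theta(a,b,\rho)$ for all $(a,b,\rho)\in\mathcal S_a\times\mathcal S_b\times\mathcal S_\rho$.

Consider the tuples $(a,b,\rho_0,\dots,\rho_e)$ for which the tables $\theta(a,b,\rho_s)$ are affinely dependent. They form a semialgebraic set. It has empty interior, because the positive tables with given margins form an open subset of an $e$-dimensional affine space. It therefore lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2).

By Assumption 2, no nonzero polynomial vanishes on $\mathcal S_a$, on $\mathcal S_b$, or on $\mathcal S_\rho$. The same is then true of $\mathcal S_a\times\mathcal S_b\times\mathcal S_\rho^{e+1}$. Hence $\mathcal S$ contains affinely independent tables $\theta^{(0)},\dots,\theta^{(e)}$ with common margins.

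*Step 2: a covariance computed in two ways.* For a nonnegative real table $N$ with row totals $k$ and column totals $l$, reweight $\pi$ by $\theta^N$. Both independences persist. The mean $f$ and covariance $C_a$ of $a$ depend only on $k$. The mean $g$ and covariance $C_b$ of $b$ depend only on $l$. Let $P(N)$ be the mean of $\theta$.

The matrix $Q=(\theta_{ij}/a_i)$ is independent of $a$, has mean $\operatorname{diag}(f)^{-1}P$, and satisfies $b=Q'a$. This fact and its counterpart for columns give

$$K_aP=\operatorname{Cov}(a,b)=PK_b,\qquad K_a=C_a\operatorname{diag}(f)^{-1},\quad K_b=\operatorname{diag}(g)^{-1}C_b.\tag{12}$$

*Step 3: the form of the covariances.* The function $\sum_{i,j}\theta^{(s)}_{ij}\log\theta_{ij}$ has its unique maximum over the closed simplex at $\theta^{(s)}\in\mathcal S$. Hence $P(m\theta^{(s)})\to\theta^{(s)}$ as $m\to\infty$.

Fix a large $m$. For every sufficiently small table $\varepsilon$, the $e+1$ means $P(m\theta^{(s)}+\varepsilon)$ are affinely independent. They have the same margins and satisfy Equation 12 with the same $K_a$ and $K_b$. Their differences span the tables with zero margins. Consequently

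$$K_axy'=xy'K_b$$

for all vectors $x,y$ whose coordinates sum to zero. Thus $K_a$ and $K_b'$ act on such vectors as one scalar $\lambda$. Since $K_af=0$ and $K_b'g=0$, we obtain

$$C_a=\lambda\{\operatorname{diag}(f)-ff'\},\qquad C_b=\lambda\{\operatorname{diag}(g)-gg'\},\tag{13}$$

where $\lambda=\operatorname{Var}(a_1)/\{f_1(1-f_1)\}\in(0,1)$.

We have proved Equation 13 for an open set of $N$. It extends to all positive $N$ by analyticity, and to all nonnegative $N$ by continuity. The scalar $\lambda$ is a function of $k$ alone and also of $l$ alone. Any nonnegative $k$ and $l$ with the same total $m$ are the margins of some $N$, so $\lambda=\lambda_m$ depends only on that total.

*Step 4: the urn.* Let $\delta_i$ be the $i$th unit vector. Equation 13 gives

$$f(k+\delta_i)=f(k)+C_a\delta_i/f_i(k)=(1-\lambda_m)f(k)+\lambda_m\delta_i.$$

Adding $\delta_1$ and $\delta_2$ in the two possible orders yields $\lambda_{m+1}=(1-\lambda_{m+1})\lambda_m$. Hence $\lambda_m=1/(\alpha_0+m+1)$ for integers $m\geq 0$, where $\alpha_0=1/\lambda_0-1>0$. By induction,

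$$f(k)=\frac{\alpha_0f(0)+k}{\alpha_0+m}$$

for every nonnegative integer vector $k$ with total $m$. Now $f_i(k)$ is the ratio $\mathbb Ea^{k+\delta_i}/\mathbb Ea^k$ of prior moments. Thus $a$ has the moments, and hence the law, of $\mathrm{Dir}(\alpha_0f(0))$. The same argument applies to $b$, with the same $\alpha_0$. $\square$

**Theorem 9** *Let $n\ge2$, and let a discrete prior satisfy Assumption 2. It satisfies Assumption 1, or equivalently Equation 2, if and only if it is Dirichlet outside the top interaction. In that case, there is one Dirichlet prior that gives the same $p(D|S)$ for every $D$ and every structure $S$ in which no node has $n-1$ parents.*

**Proof:** Sufficiency is Theorem 2. For necessity, apply Theorem 8 to the table of $X_i$ against $X_{[n]\setminus i}$. Both $\theta_i$ and $\theta_{[n]\setminus i}$ are Dirichlet with a common total $\alpha_0$. This total does not depend on $i$, because $\theta_j$ is a margin of $\theta_{[n]\setminus i}$ for $j\ne i$.

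Put $\alpha=\alpha_0\mathbb E\theta$. By Lemma 1, $\theta^{-\alpha}\pi$ is flat along the functions that omit $x_i$, for each $i$. It is therefore flat along $\mathcal G$.

All proper margins have the same laws under $\pi$ as under $\mathrm{Dir}(\alpha)$. When no node has $n-1$ parents, Equation 2 involves only proper margins. $\square$

## 9 Discussion

The assumptions behind Equation 2 leave very few effective sample sizes to assess. One might hope to gain flexibility with a prior that has atoms, or that mixes components of different dimensions. Theorem 4 shows that this is impossible on a connected Gaussian block of three or more variables. The only alternatives to the normal-Wishart prior take the mean, the precision matrix, or both to be known. Theorem 9 shows that a nondegenerate discrete prior can depart from the usual Dirichlet score only at a node whose parents are all the other variables.

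We have not classified the degenerate discrete priors, and Assumption 2 cannot be dropped there. For example, let each of two variables be a pair. Let $\theta$ be the product of a Dirichlet table for the two first components and an independent Dirichlet table for the two second components. Assumption 1 holds, and the two tables may have different effective sample sizes. This prior lies in no hyperplane of the simplex, but its margins satisfy quadratic equations and are not Dirichlet. Thus the hyperplane condition of Theorem 5 would not suffice in Theorem 8.
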